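# Repeated blocks in parallel coordinate descent: a sharp threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies what happens when a parallel proximal coordinate descent iteration draws the same block more than once. In the method of Lopes, Santos and Silva [arXiv:2507.22277], $\tau$ threads draw blocks independently from a distribution $p$ and all their steps are added, so a repeated step may overshoot the constraints. We show that convergence is governed by $(\tau-1)\max_i p_i$. Below $1$, the method converges with step sizes and rates of the same order as if repetitions were discarded. Above $1$, for arbitrarily short steps, there are ridge regression problems on which it diverges almost surely. When the distribution changes, we reset each block to the last value computed for it. We prove that without this reset the method can diverge even if repetitions are arbitrarily rare.

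## 1 Introduction

The cheapest way to select blocks for a parallel coordinate descent iteration is to let each thread draw its own. Lopes, Santos and Silva [9] combine this selection with an identification strategy that favors the blocks expected to be free. Their iteration adds one proximal step for each element of the resulting multiset, so a block drawn $N$ times moves by $N$ times its step $h_i$.

The estimate in [9, Lemma 2] accounts for repetitions in the smooth part of the objective. The subsequent computation for the separable part $\psi$ replaces $\psi_i(x_i+Nh_i)-\psi_i(x_i)$ by $N(\psi_i(x_i+h_i)-\psi_i(x_i))$. By convexity the former is the larger, and the repeated step may even leave the feasible set. Identification makes repetitions more frequent, because it concentrates the distribution. We therefore ask: *how concentrated may the distribution be before repetitions destroy convergence, and what do they cost until then?*

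Earlier analyses with long steps avoid the issue. Richtárik and Takáč [12] and Salzo and Villa [14] update sets of blocks, without repetitions. Shotgun [3] uses multisets, but its analysis assumes that they never cause infeasibility. The asynchronous methods in [4, 15] take the proximal step from the current value of the block, and [4, Example 3] justifies locking by an infeasible repeated step.

Fixed point analyses do allow such increments to be added [7, 11]. Combettes and Madariaga [5] also admit random relaxations with $\mathbb E[\lambda(2-\lambda)]\ge0$, and taking $\lambda=N$ suggests our threshold. However, these approaches need a nonexpansive forward-backward map, and hence steps limited by the global Lipschitz constant. With uniform sampling of $m$ blocks and partial separability of degree $\omega$, such steps can be shorter than those of [9] by a factor of order $\min\{\omega,m/\tau\}$.

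Our main contribution is a convergence theory with long steps for every distribution satisfying $(\tau-1)\max_ip_i<1$ (Theorems 1 and 2). It covers the exact step size of [9] when this quantity is at most $1/100$. It also removes the feasibility assumption from the analysis of Shotgun, at the price of a constant factor in the number of threads. The threshold $1$ is sharp (Theorem 3), and the theorems of [9] fail without a restriction of this kind (Example 1). Finally, switching among distributions can cause divergence even though each of them alone gives convergence (Theorem 4).

Section 2 fixes the setting and Section 3 describes the method. Convergence is proved in Section 4 and divergence in Section 5. Section 6 lists what remains open.

## 2 Background

Consider
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\psi(x),\qquad \psi(x)=\sum_{i=1}^m\psi_i(x_i),
$$
where $x_i$ is the $i$th block of $x$. Each $\psi_i$ is proper, closed and convex, and includes any bounds on $x_i$. We rescale the blocks so that the matrices $L_iB_i$ of [9] are identities, and write $\|v\|_H^2=v^THv$.

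**Assumption 1.** The set $X^*$ of minimizers is nonempty, with optimal value $F^*$. The function $f$ is convex and differentiable, and there is $H\succeq0$, with diagonal blocks $H_{ii}\preceq I$, such that
$$
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\|v\|_H^2\qquad\text{for all }x,v. \tag{1}
$$

This is the type of bound used in [3]. It holds for least squares and logistic regression with their usual block Lipschitz constants.

By the Baillon–Haddad theorem [1, Theorem 18.15], $\nabla f-\frac12H$ is $\frac12$-Lipschitz from $\|\cdot\|_H$ to its dual norm. (For singular $H$, use $H+\eta I$ and let $\eta\downarrow0$.) Hence, for all $t>0$,
$$
\langle\nabla f(x-w)-\nabla f(x),v\rangle\le\tfrac12\big(\|w\|_H\|v\|_H-w^THv\big)\le\min\Big\{\|w\|_H\|v\|_H,\ \frac{\|w-tv\|_H^2}{4t}\Big\}. \tag{2}
$$

Fix $\tau\ge2$. Given a positive probability vector $p$, let $\mu$ be any number such that
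$$
\|v\|_H^2\le\mu\sum_i\|v_i\|^2/p_i\quad\text{for all }v, \tag{3}
$$
and put
$$
b=(\tau-1)\mu,\qquad \beta_0=1+b.
$$
The value $\mu=1$ is always valid, and $\mu=\|H\|/m$ is valid for uniform $p$. In the partially separable case, $H$ is a sum of positive semidefinite matrices, each supported on a set $S$ of at most $\omega$ blocks. The Cauchy–Schwarz inequality then gives (3) for any $\mu\ge\max_S\sum_{i\in S}p_i$.

For $r\in\mathbb R^m$, the vector $rv$ has blocks $r_iv_i$. We write $\langle u,v\rangle_r=\sum_ir_i\langle u_i,v_i\rangle$ and $\|v\|_r^2=\langle v,v\rangle_r$.

## 3 On the multiset update

For $\beta>0$ and any $x$, feasible or not, let
$$
h^\beta(x)=\operatorname*{argmin}_h\ \Big\{\langle\nabla f(x),h\rangle+\tfrac\beta2\|h\|^2+\psi(x+h)\Big\}.
$$
This vector is computed blockwise, is continuous in $(x,\beta)$, and vanishes exactly on $X^*$.

**Algorithm 1.** Choose $x^0=y^0\in\operatorname{dom}\psi$ and a pair $(p,\beta)$. For $k=0,1,\dots$:

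1. Optionally start a new cycle: reset $x^k\leftarrow y^k$ and choose a new pair $(p,\beta)$. These decisions may be any functions of the earlier draws.
2. Draw $\tau$ blocks independently from $p$, and let $N_i^k$ be the multiplicity of block $i$.
3. With $h^k=h^\beta(x^k)$, set $x^{k+1}=x^k+N^kh^k$.
4. Set $y_i^{k+1}=x_i^k+h_i^k$ if $N_i^k\ge1$, and $y_i^{k+1}=y_i^k$ otherwise.

Steps 2 and 3 are the iteration of [3, 9]. The feasible vector $y^k$ records the last value proposed for each block. It affects $x^k$ only through the reset, which is our addition. For a fixed pair $(p,\beta)$, no reset is needed.

**Definition 1.** Let $0<\kappa<1$. A pair $(p,\beta)$ is *$\kappa$-admissible* if $(\tau-1)\max_ip_i\le\kappa$ and either

* (i) $\beta\ge5\beta_0/(1-\kappa)$, or
* (ii) $\kappa\le1/100$ and $\beta\ge0.55+0.79\sqrt b+0.65\,b$.

The bound on $\beta$ in (ii) is at most $\beta_0$, because $0.79^2\le4\cdot0.45\cdot0.35$. It is at most $1$ when $b\le1/6$. Thus Shotgun, with uniform $p$ and $\beta=1$, is covered for $\tau-1\le\min\{m/100,\ m/(6\|H\|)\}$.

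In [9] the blocks are split into sets $\mathcal I$ and $\mathcal J$, and, for an integer $\delta\ge1$,
$$
p_i=\delta/q\ \ (i\in\mathcal I),\qquad p_i=1/q\ \ (i\in\mathcal J),\qquad q=\delta|\mathcal I|+|\mathcal J|. \tag{4}
$$
The parameter used there is $\beta_0$ with $\mu=(\delta\min\{|\mathcal I|,\omega\}+\min\{|\mathcal J|,\omega\})/q$. It is admissible whenever $|\mathcal I|\ge100\tau$, and (i) is available whenever $|\mathcal I|\ge\tau$.

We need two facts about the multiplicities. Put
$$
R_i=\min\{N_i,1\},\quad r_i=\mathbb ER_i,\quad \pi_i=\tau p_i,\quad \kappa_i=(\tau-1)p_i,\quad \theta_i=\pi_i/r_i-1 .
$$

**Lemma 1.** *Suppose that $\kappa_i\le\kappa<1$, and let $\nu=1/(1-\kappa/2)$. Then*
$$
r_i\le\pi_i\le\nu r_i,\qquad \kappa_i/2\le\theta_i\le\nu\kappa_i/2,\qquad \mathbb E(N_i-R_i)^2\le r_i\kappa_i(1+\kappa)/2 .
$$

*Proof.* The Bonferroni inequalities give $\pi_i(1-\kappa_i/2)\le r_i\le\pi_i$. This proves the first claim and the upper bound on $\theta_i$.

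Given $N_i\ge1$, the position of the first occurrence of $i$ has decreasing probabilities, so on average at least $(\tau-1)/2$ draws follow it. Hence $\theta_i=\mathbb E[N_i-1\mid N_i\ge1]\ge\kappa_i/2$. Finally, $\mathbb EN_i^2=\pi_i(1+\kappa_i)$ yields
$$
\mathbb E(N_i-R_i)^2=r_i\big(1-(1+\theta_i)(1-\kappa_i)\big)\le r_i\kappa_i(1+\kappa_i)/2.\qquad\square
$$

**Lemma 2.** *(a) For every $u$, $\ \mathbb E\|Ru\|_H^2\le\beta_0\|u\|_\pi^2$.*

*(b) If each block $\xi_i$ of $\xi$ is a centered function of $N_i$, then $\mathbb E\|\xi\|_H^2\le\sum_i\mathbb E\|\xi_i\|^2/(1-p_i)$.*

*Proof.* (a) Let $N'$ count $\tau-2$ draws, and let $\chi_i=1/(1+N_i')$. For $i\ne j$, the product $R_iR_j$ is the sum of $1/(N_iN_j)$ over the pairs of positions holding $i$ and $j$. Therefore $\mathbb ER_iR_j=\tau(\tau-1)p_ip_j\,\mathbb E\chi_i\chi_j$, and (3) gives
$$
\mathbb E\|Ru\|_H^2\le\|u\|_r^2+\tau(\tau-1)\,\mathbb E\|p\chi u\|_H^2\le(1+b)\|u\|_\pi^2 .
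$$

(b) Let $\zeta_i(t)$ be the indicator that draw $t$ equals $i$, centered and scaled to unit variance. Expand $\xi_i=\sum_{A}c_{i,A}\prod_{t\in A}\zeta_i(t)$ over the nonempty sets $A\subset\{1,\dots,\tau\}$, so that $\mathbb E\|\xi_i\|^2=\sum_A\|c_{i,A}\|^2$.

The indicators have covariance $\operatorname{diag}(p)-pp^T$. Their correlation matrix $C$ therefore satisfies $C\preceq D:=\operatorname{diag}(1/(1-p_i))$. By independence of the draws,
$$
\mathbb E\|\xi\|_H^2=\sum_A\operatorname{tr}(CK_A),\qquad (K_A)_{ij}=(C_{ij})^{|A|-1}\,c_{i,A}^TH_{ij}c_{j,A}.
$$
The Schur product theorem gives $K_A\succeq0$. Thus $\operatorname{tr}(CK_A)\le\operatorname{tr}(DK_A)\le\sum_i\|c_{i,A}\|^2/(1-p_i)$. $\square$

## 4 The method below the threshold

Throughout this section, Assumption 1 holds and every pair used by Algorithm 1 is $\kappa$-admissible, with $p_i\ge p_{\min}>0$ and $\beta\le\beta_{\max}$. Set
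$$
\epsilon=(1-\kappa)/1000,\qquad \bar\alpha=\epsilon\tau p_{\min}/2,\qquad \Delta_k=F(y^k)-F^* .
$$
Lemma 1 gives $\bar\alpha\le\epsilon r_i$. The quantities $\beta,r,\pi$ refer to the current cycle, and $\mathbb E_k$ denotes expectation given the draws before iteration $k$.

### 4.1 Descent for the feasible sequence

Since $F(x^k)$ may be infinite, we view $x^k$ as a perturbation of $y^k$, in the spirit of [10]. With $e^k=x^k-y^k$ and $u^k=h^k+e^k$, within a cycle we have
$$
y^{k+1}=y^k+R^ku^k,\qquad e^{k+1}=(1-R^k)e^k+(N^k-R^k)h^k. \tag{5}
$$

**Lemma 3.** *For $x^*\in X^*$ and $0\le\alpha\le\bar\alpha$,*
$$
\mathbb E_k\Delta_{k+1}\le(1-\alpha)\Delta_k+\alpha\beta\langle h^k,x^*-y^k\rangle+Q_k,
$$
*where*
$$
Q_k=-\beta\langle h^k,u^k\rangle_r+\tfrac{\beta_0}2\|u^k\|_\pi^2+\langle\nabla f(y^k)-\nabla f(x^k),ru^k\rangle+\tfrac\epsilon2\|e^k\|_H^2 .
$$

*Proof.* Drop the index $k$ and let $z=x+h=y+u$. By (1) and Lemma 2(a),
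$$
\mathbb E_kF(y^{k+1})\le F(y)+\langle\nabla f(y),ru\rangle+\tfrac{\beta_0}2\|u\|_\pi^2+\sum_ir_i\big(\psi_i(z_i)-\psi_i(y_i)\big).
$$
The vector $-\nabla_if(x)-\beta h_i$ is a subgradient of $\psi_i$ at $z_i$. Apply the subgradient inequality at $y_i$ with weight $r_i-\alpha$, and at $x_i^*$ with weight $\alpha$. The last sum is then at most
$$
\alpha\big(\psi(x^*)-\psi(y)\big)+\langle\nabla f(x)+\beta h,\ \alpha(x^*-y)-ru\rangle .
$$
Convexity and (1) give $\langle\nabla f(x),x^*-y\rangle\le f(x^*)-f(y)+\frac12\|e\|_H^2$. Since $\alpha\le\epsilon$, the claim follows. $\square$

An overshoot persists until its block is drawn again, so $Q_k$ need not be negative. The next lemma shows that it is negative on average. To avoid the global constant $\|H\|$, we split $e^k$ into a drift, controlled by (3), and a fluctuation, for which only the diagonal of $H$ matters.

**Lemma 4.** *Let the numbers $a_k>0$ satisfy $(1-\bar\alpha)a_{k+1}\le a_k$, and let $T$ be a bounded stopping time. Then*
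$$
\mathbb E\sum_{k<T}a_k\Big(Q_k+4\epsilon\beta\big(\|h^k\|_r^2+\|e^k\|_r^2\big)\Big)\le0 .
$$

*Proof.* Split the sum into cycles and condition on the start of each. We may then assume a single cycle, with $e^0=0$ and $T\le K$ for a constant $K$. For $k\ge T$, redefine $h^k=u^k=0$ and continue the recursion (5) for $e^k$, without a reset, using fresh draws from $p$. Thus $u^k-h^k$ is either $e^k$ or $0$.

For a random sequence $v$, define the seminorms
$$
[v]_i^2=\sum_{k<K}a_k\mathbb E\|v_i^k\|^2,\qquad [v]^2=\sum_ir_i[v]_i^2,\qquad [v]_H^2=\sum_{k<K}a_k\mathbb E\|v^k\|_H^2 .
$$
Put $Y=[h]$, $U=[u]$, $G=\sum_{k<K}a_k\mathbb E\langle h^k,u^k\rangle_r$ and $\gamma=(1-\epsilon)^{-1/2}\le1.0006$. If $V_0=0$ and $V_k\ge0$, summation by parts gives
$$
\sum_{k<K}a_k(V_{k+1}-V_k)\ge-\epsilon r_i\sum_{k<K}a_kV_k. \tag{6}
$$

*Step 1: the size of the error.* By (5),
$$
\mathbb E\|e_i^{k+1}\|^2=(1-r_i)\mathbb E\|e_i^k\|^2+\mathbb E(N_i-R_i)^2\,\mathbb E\|h_i^k\|^2 .
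$$
Hence (6) and Lemma 1 yield
$$
[e]_i\le\gamma\sqrt{\kappa_i(1+\kappa)/2}\;[h]_i\le s[h]_i,\qquad s:=\gamma\sqrt{\kappa(1+\kappa)/2}\le\sqrt\kappa. \tag{7}
$$
It follows that $2G\ge U^2+(1-s^2)Y^2$ and $|U-Y|\le sY$. Therefore
$$
U^2\le(1+s)G,\qquad UY\le G/\sqrt{1-s^2},\qquad Y^2\le G/(1-s). \tag{8}
$$

*Step 2: drift and fluctuation.* Let $\ell^0=0$ and $\ell^{k+1}=(1-r)\ell^k+rh^k$. Convexity of the squared norm and (6) give $[\ell]_i\le\gamma[h]_i$.

Since $\mathbb E_ke^{k+1}=(1-r)e^k+r\theta h^k$, the sequence $w=e-\theta\ell$ satisfies
$$
w^k=\sum_{j<k}(1-r)^{k-1-j}\xi^j,\qquad \xi^j=e^{j+1}-\mathbb E_je^{j+1}.
$$
The summands are martingale differences. Given the past, $\xi_i^j$ is a centered function of $N_i^j$. Lemma 2(b) therefore gives $\mathbb E\|w^k\|_H^2\le\mathbb E\|w^k\|^2/(1-\kappa)$.

Let $\varphi=(\tau-1)/\tau$, so that $\kappa_i\le\varphi\nu r_i$ and $\varphi\tau\mu=b$. Using $[w]_i\le[e]_i+\theta_i[\ell]_i$ for the first bound below, and (3) for the other two, we obtain
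$$
[w]_H\le A\sqrt\varphi\,Y,\qquad [\theta\ell]_H\le B\sqrt{\varphi b}\,Y,\qquad [ru]_H\le\sqrt{\tau\mu}\,U, \tag{9}
$$
where
$$
A=\gamma\sqrt{\frac\nu{1-\kappa}}\left(\sqrt{\frac{1+\kappa}2}+\frac{\nu\sqrt\kappa}2\right),\qquad B=\frac{\gamma\nu^{3/2}}2 .
$$

Let $Z$ be the contribution of the two middle terms of $Q_k$ to $\mathbb E\sum_{k<T}a_kQ_k$. Insert $\nabla f(x^k-\theta\ell^k)$ between the two gradients, and apply (2) to both differences, with $t=\varphi/4$. This gives
$$
Z\le\tfrac{\nu\beta_0}2U^2+A\sqrt b\,UY+\min\Big\{Bb\,UY,\ \tfrac1\varphi\big[\theta\ell-\tfrac\varphi4ru\big]_H^2\Big\}. \tag{10}
$$

*Step 3: $Z\le0.98\,\beta G$.* In case (i) of Definition 1, we have $\nu\le2$, $A\le2.84/\sqrt{1-\kappa}$ and $B\le1.42$. By (8), (10) and $\sqrt b\le\beta_0/2$,
$$
Z\le(2+1.42+1.42)\,\frac{\beta_0G}{1-\kappa}\le0.98\,\beta G .
$$

In case (ii), we have $\nu\le1/0.995$, $s\le0.072$, $A\le0.7672$, $B\le0.51$ and $r_i\le2\kappa\le0.02$. The recursion for $\ell$ gives
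$$
\|\ell_i^{k+1}\|^2-\|\ell_i^k\|^2=\tfrac{r_i}2\big(\|h_i^k\|^2-\|2\ell_i^k-h_i^k\|^2\big)+r_i^2\|h_i^k-\ell_i^k\|^2 .
$$
Together with (6), this implies
$$
[2\ell-h]_i^2\le[h]_i^2+2r_i[h-\ell]_i^2+2\epsilon[\ell]_i^2\le1.08^2\,[h]_i^2 .
$$
Write $\theta_i\ell_i-\frac\varphi4r_iu_i=\frac\varphi4r_i(2c_i\ell_i-u_i)$, where $c_i=(2\theta_i/\kappa_i)(\pi_i/r_i)\in[1,\nu^2]$. Then
$$
[2c\ell-u]_i\le[2\ell-h]_i+2(\nu^2-1)[\ell]_i+[e]_i\le1.18\,[h]_i .
$$
By (3) and (8), the second entry of the minimum in (10) is at most $1.18^2\,bY^2/16\le0.094\,bG$. Consequently
$$
Z\le\big(0.539(1+b)+0.77\sqrt b+0.094\,b\big)G\le0.98\,\beta G .
$$

*Step 4: conclusion.* In both cases, (9) gives $[e]_H^2\le(A^2+B^2)\beta_0Y^2\le4\beta Y^2$. Also, $[e]\le Y$ by (7). The sum in the statement is therefore at most $-0.02\,\beta G+10\epsilon\beta Y^2$. This is nonpositive, because $G\ge(1-\sqrt\kappa)Y^2\ge500\,\epsilon Y^2$. $\square$

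### 4.2 Convergence results

The first theorem allows the distribution to depend on the iterates, as it does under identification.

**Theorem 1.** *(a) We have $\sum_k\mathbb E(\|h^k\|^2+\|x^k-y^k\|^2)<\infty$. Almost surely, every cluster point of $\{x^k\}$ or $\{y^k\}$ is a minimizer.*

*(b) Let $\Delta_0<M\le\infty$ and $\sigma>0$. Suppose that $F(y)-F^*\ge\frac\sigma2\operatorname{dist}(y,X^*)^2$ whenever $F(y)-F^*\le M$. Then the event $\Omega_M=\{\sup_k\Delta_k\le M\}$ has probability at least $1-\Delta_0/M$, and*
$$
\mathbb E[\Delta_k1_{\Omega_M}]\le\rho^k\Delta_0,\qquad \rho=1-\frac{(1-\kappa)\,\tau p_{\min}}{4000}\min\Big\{1,\frac{4\sigma}{\beta_{\max}}\Big\}.
$$

*Proof.* (a) Sum Lemma 3 with $\alpha=0$, and apply Lemma 4 with $a_k=1$. This gives
$$
\sum_k\mathbb E\big[4\epsilon\beta(\|h^k\|_r^2+\|e^k\|_r^2)\big]\le\Delta_0 .
$$
Hence $h^k\to0$ and $e^k\to0$ almost surely. The claim on cluster points follows from the continuity of $h^\beta(x)$, since $0.55\le\beta\le\beta_{\max}$.

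(b) Take $\alpha=\bar\alpha\min\{1,4\sigma/\beta_{\max}\}$, so that $\rho=1-\alpha/2$. Let $x^*$ be the projection of $y^k$ onto $X^*$. If $\Delta_k\le M$, then
$$
\alpha\beta\langle h^k,x^*-y^k\rangle\le4\bar\alpha\beta\|h^k\|^2+\frac{\alpha^2\beta}{16\bar\alpha}\|x^*-y^k\|^2\le4\epsilon\beta\|h^k\|_r^2+\frac\alpha2\Delta_k .
$$
Let $T$ be the smaller of $K$ and the first index with $\Delta_k>M$. Lemmas 3 and 4, with $a_k=\rho^{-k-1}$, give $\mathbb E[\rho^{-T}\Delta_T]\le\Delta_0$. On $\Omega_M$ we have $T=K$, which proves the rate. Markov's inequality, with $K\to\infty$, gives the bound on the probability. $\square$

The Lasso satisfies the growth condition for every finite $M$ [2], so $\Delta_k$ then decreases geometrically almost surely. Take uniform sampling, $\kappa\le1/2$, $\sigma\le1$ and the smallest admissible $\beta$. The bound then halves every $O((m/\tau+\omega)/\sigma)$ iterations, which is the order obtained in [12] without repetitions.

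For a fixed distribution, neither growth nor boundedness is needed.

**Theorem 2.** *Suppose that $(p,\beta)$ is fixed and no reset is made. Then $\{x^k\}$ and $\{y^k\}$ converge almost surely to the same minimizer. For all $x^*\in X^*$ and $K\ge1$,*
$$
\mathbb EF(y^K)-F^*\le\frac1{\tau K}\left(\frac{2000\,\Delta_0}{(1-\kappa)p_{\min}}+\frac\beta2\sum_i\frac{\|x_i^0-x_i^*\|^2}{p_i}\right).
$$

*Proof.* Let $D_k=\sum_i\|x_i^k-x_i^*\|^2/\pi_i$. Since $\mathbb EN_i^2\le2\pi_i$,
$$
\mathbb E_kD_{k+1}\le D_k+2\langle h^k,x^k-x^*\rangle+2\|h^k\|^2 .
$$
Substituting $y^k=x^k-e^k$ in Lemma 3, we get
$$
\mathbb E_k\Big[\Delta_{k+1}+\tfrac{\alpha\beta}2D_{k+1}\Big]\le(1-\alpha)\Delta_k+\tfrac{\alpha\beta}2D_k+Q_k+2\epsilon\beta\big(\|h^k\|_r^2+\|e^k\|_r^2\big). \tag{11}
$$
Multiply by $a_k=k+1/\bar\alpha$, choose $\alpha=1/a_k$, and sum. These weights satisfy the hypothesis of Lemma 4, so
$$
(K-1+1/\bar\alpha)\,\mathbb E\Delta_K\le\Delta_0/\bar\alpha+\beta D_0/2 .
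$$
This proves the rate.

For the iterates we follow [6]. The Robbins–Siegmund theorem [13] concerns nonnegative adapted sequences with $\mathbb E_kV_{k+1}\le V_k-s_k+t_k$ and $\sum t_k<\infty$ almost surely. It states that $V_k$ converges and $\sum s_k<\infty$ almost surely.

Take $\alpha=\bar\alpha$ in (11). Its last two terms are $O(\|h^k\|^2+\|e^k\|^2)$, hence summable by Theorem 1(a). Thus $\Delta_k\to0$ and $D_k$ converges almost surely. This holds simultaneously for a countable dense subset of $X^*$, and therefore for all $x^*\in X^*$. In particular, $\{x^k\}$ is bounded. Taking one of its cluster points as $x^*$ gives $D_k\to0$. $\square$

## 5 Divergence results

All blocks in this section are scalar.

### 5.1 Above the threshold

Let $f=\frac12\|x\|^2$ and $\psi=\frac\lambda2\|x\|^2$. Then
$$
x_i^{k+1}=(1-cN_i^k)x_i^k,\qquad c=\frac{1+\lambda}{\beta+\lambda},\qquad \mathbb E(1-cN_i)^2=1+c\pi_i\big(c(1+\kappa_i)-2\big). \tag{12}
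$$
So, for every distribution with some $\kappa_i>1$ and every $\beta$, the iterates diverge in mean square when $\lambda$ is large and $x_i^0\neq0$. Identification can itself lead the method into this regime.

**Example 1.** Take this objective with $\lambda=30$ and $m=501$. Impose $x_i\ge0$ for $i\ge2$, and start at $(1,0,\dots,0)$. Run [9, Algorithm 2] without its stopping test, with $\tau=16$ and $\delta=500$, placing all identified coordinates in $\mathcal J$.

In the first cycle $1/2<c<1$, so $x_1$ stays nonzero. Afterwards $\mathcal I=\{1\}$, $p_1=1/2$, $\beta=8.515$ and $c=31/38.515$. Then $|1-cN_1|\ge0.19$ always, and $|1-cN_1|\ge3$ when $N_1\ge5$, which has probability above $0.96$. Hence $\mathbb E\log|1-cN_1|>0$, and $|x_1^k|\to\infty$ almost surely. The problem is a strongly convex quadratic and satisfies the hypotheses of [9, Theorems 1 and 2].

Almost sure divergence in fact begins immediately above $1$.

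**Theorem 3.** *Let $\kappa>1$ and $\beta>1$. For every sufficiently large power of two $m$, there is a ridge regression problem satisfying Assumption 1, with solution $0$, that has the following property. With uniform sampling, $\tau=\lceil\kappa m\rceil$ and no reset, $\|x^k\|\to\infty$ almost surely for every $x^0\ne0$.*

*Proof.* Let $W$ be the symmetric orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$. Take the projector $H=(I+W)/2$, and let $f=\frac12\|Hx\|^2$ and $\psi=\frac\lambda2\|x\|^2$. Then
$$
h^\beta(x)=-Mx,\qquad M=cI+\eta W,\qquad c=\frac{\lambda+1/2}{\beta+\lambda},\qquad \eta=\frac{1/2}{\beta+\lambda}.
$$
Since $(1-\kappa)^2+\kappa>1$, we may fix $\lambda$ so large that $c-\eta\ge3/4$ and
$$
g:=\min_{t=c\pm\eta}\big((1-\kappa t)^2+\kappa t^2\big)>1 .
$$
For integers $j\ge0$ we have $|1-cj|\ge(1-c)\max\{j,1\}$. Dividing row $i$ of $I-NM$ by $\max\{N_i,1\}$ therefore shows that
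$$
\|x^{k+1}\|\ge\gamma_0\|x^k\|,\qquad \gamma_0=1-c-\eta\in(0,1). \tag{13}
$$

Let $\|x^0\|=1$ and consider a fixed number $K$ of iterations. Below, $o(1)$ denotes quantities that tend to zero in probability as $m\to\infty$, uniformly in $x^0$. Note that $\pi=\tau/m\to\kappa$, that the covariance of $N$ is at most $\pi I$, and that each $\|x^k\|$ is bounded in probability.

*Large entries stay in a small set.* Let $S$ be the set of indices at which $x^0$ or $Wx^0$ exceeds $m^{-1/8}$ in absolute value. Then $|S|\le2m^{1/4}$, and the submatrix $W_{SS}$ has norm $o(1)$. Let $\hat v$ denote $v$ with its entries in $S$ set to zero.

We claim that the largest entry of $x^k$ or $Wx^k$ outside $S$ is $o(1)$. If this holds for $k$, it also holds for $h^k$ and $Wh^k$. Now
$$
x^{k+1}=x^k+N^kh^k,\qquad Wx^{k+1}=Wx^k+\pi Wh^k+W(N^k-\pi)h^k .
$$
We have $\mathbb E_k\sum_i(N_i^k\hat h_i^k)^4=o(1)$. Each entry of $W(N^k-\pi)h^k$ is a centered sum over the $\tau$ independent draws, with fourth moment $O(\|h^k\|^4/m^2)$. The claim follows by induction.

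*The remaining component grows.* Let $\Pi$ be the orthogonal projector whose kernel is spanned by the coordinate vectors $\mathbf e_j$ and their images $W\mathbf e_j$, for $j\in S$. It commutes with $M$, so
$$
\Pi x^{k+1}=v+\Pi\xi,\qquad v=(I-\pi M)\Pi x^k,\qquad \xi=(N^k-\pi)\hat h^k .
$$
We use three estimates.

* We have $\mathbb E_k\langle v,\xi\rangle^2\le\pi\sum_iv_i^2(\hat h_i^k)^2=o(1)$.
* The conditional mean of $\|\xi\|^2$ is $\kappa\|\hat h^k\|^2+o(1)$. Its conditional variance is $O(\sum_i(\hat h_i^k)^4)=o(1)$, by Lemma 2(b) with the all-ones matrix.
* The Gram matrix of the vectors spanning $\ker\Pi$ is within $o(1)$ of the identity. Hence $\|(I-\Pi)\mathbf e_i\|^2\le2|S|/m$ for $i\notin S$, and $\mathbb E_k\|(I-\Pi)\xi\|^2=o(1)$.

Since $\|\hat h^k\|\ge\|\Pi h^k\|=\|M\Pi x^k\|$, they imply
$$
\|\Pi x^{k+1}\|^2=\|v\|^2+\kappa\|\hat h^k\|^2+o(1)\ge\max\big\{g\|\Pi x^k\|^2,\ \|\hat h^k\|^2\big\}-o(1). \tag{14}
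$$

*This component is created with probability at least $1/2$.* Since $\mathbb P(N_i=0)\le\exp(-1)<3/8$, Markov's inequality shows that the event $\mathcal E=\{\|N^0h^0\|\ge\|h^0\|/2\}$ has probability at least $1/2$.

Restrict the identity $h^1=h^0-cN^0h^0-\eta WN^0h^0$ to the complement of $S$. Using $\|W_{SS}\|=o(1)$ and $\|N^0\hat h^0\|\le2\kappa\|\hat h^0\|+o(1)$, we obtain
$$
\eta\|N^0h^0\|\le\|\hat h^1\|+(1+2\kappa)\|\hat h^0\|+o(1).
$$
On $\mathcal E$ the left side is at least $\eta/4$, and (14) gives
$$
\|x^K\|^2\ge g^{K-2}\,\eta^2/(8+8\kappa)^2-o(1).
$$
Fix $K$ so that the main term exceeds $2\gamma_0^{-8}$.

Define a stage to last $K$ iterations on $\mathcal E$, and one iteration otherwise. By (13), the expected increase of $\log\|x\|$ over a stage is at least $(1-o(1))\log(1/\gamma_0)$. By homogeneity, this holds from every nonzero starting point. For fixed large $m$, the increments are bounded and their conditional means are bounded below by a positive constant. The strong law for martingale differences, together with (13), completes the proof. $\square$

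### 5.2 Changing the distribution without a reset

Descent arguments for methods without repetitions allow the distribution to change at every iteration. The next result shows that repetitions remove this freedom. It uses slow rotation by many nearby projections, a device known from work such as [8].

**Theorem 4.** *Let $\tau=2$, $\beta\ge2$, and let $d\ge100$ be an integer. There are a least squares problem with one sign constraint, a feasible starting point, an integer $\delta$, and a rule that chooses at each iteration a set $\mathcal I$ of $d$ blocks, such that sampling from (4) without resets gives*
$$
\limsup_{k\to\infty}\ \tfrac1k\log\mathbb Ef(x^k)>0 .
$$
*Every pair $(p,\beta)$ used is $(1/d)$-admissible.*

*Proof.* Admissibility follows from $\mu=1$ and $\beta_0=2$. Let $f=\frac12\|v\|^2$, where $v=Ax\in\mathbb R^2$. The columns of $A$ are:

* $a_0=(1,0)$, whose variable is constrained by $x_0\ge0$;
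* unit vectors $a_j$ equally spaced around the circle at a small angle $\vartheta$, with free variables;
* $d$ zero columns.

To *visit* $j$, let $\mathcal I$ consist of $j$ and $d-1$ zero columns until $j$ is drawn. Suppose for now that only blocks of $\mathcal I$ are drawn. A visit then has multiplicity $N=2$ with probability $\varsigma=1/(2d-1)$, and $N=1$ otherwise.

Visiting a free column replaces $v$ by $v-(N/\beta)\langle a_j,v\rangle a_j$. Choose $a_j$ at a clockwise angle from $v$ that falls short of a right angle by $\phi\in[\vartheta,2\vartheta)$. In the frame where $v=(1,0)$, the new residual is
$$
\big(1-\tfrac N\beta\sin^2\phi,\ \tfrac N\beta\sin\phi\cos\phi\big).
$$
It has turned by an angle between $\vartheta/(2\beta)$ and $2\vartheta$, and its norm lies in $[\cos2\vartheta,1]$. Hence $O(\beta/\vartheta)$ visits *turn* $v$ to any prescribed direction, with relative error $O(\beta\vartheta)$.

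Put $\eta=\varsigma/(20\beta)$, and note that $h_0=-\min\{x_0,v_1/\beta\}$. Starting from $x_0=0$ and $\|v\|=1$, perform the following stage. We omit errors that vanish uniformly as $\vartheta\to0$.

1. Turn $v$ to the direction $(-\eta,\sqrt{1-\eta^2})$ and visit $0$. Now $x_0=\zeta\in[\eta/\beta,2\eta/\beta]$ and $\|v\|\ge\sqrt{1-\eta^2}$.
2. Turn $v$ to the direction $(3\eta,\sqrt{1-9\eta^2})$ and visit $0$. Since $v_1>\beta\zeta$, the step is $h_0=-\zeta$. Afterwards $\|v\|\ge v_2\ge1-10\eta^2$. If $N=1$, then $x_0=0$ and the stage ends. Otherwise $x_0=-\zeta$.
3. In the latter case, turn $v$ to the direction $(1,0)$ and visit $0$ until a visit has $N=1$. Throughout, $v_1>\beta\zeta$ and $h_0=-x_0$. The stage ends with $x_0=0$, and this step increases $\|v\|$ by $\zeta$.

The expected final norm is at least $1-10\eta^2+\varsigma\eta/\beta=1+10\eta^2$. Fix $\vartheta$ so that it is at least $1+5\eta^2$ with the errors included.

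The final norm is at most $2$, and the expected duration of a stage is bounded uniformly in the initial direction. Hence, for some $K$, the stages that end within $K$ iterations contribute at least $1+3\eta^2$ to this expectation. Pad these stages to length $K$ by letting $\mathcal I$ consist of the zero columns.

Finally, choose $\delta$ so large that no block of $\mathcal J$ is drawn in $K$ iterations with probability at least $(1+\eta^2)/(1+3\eta^2)$. Since $|\mathcal I|$ is constant, conditioning on this event gives exactly the process analyzed above. Repeat the stage after each success, and choose $\mathcal I$ arbitrarily after a failure. By homogeneity, $\mathbb E\|Ax^{jK}\|\ge(1+\eta^2)^j$ for all $j$. $\square$

## 6 Final remarks

Repeated blocks cost only a constant factor as long as $(\tau-1)\max_ip_i$ is bounded away from $1$ from below. Above $1$, no fixed reduction of the step makes them safe. For identification methods, this suggests keeping the favored set large compared with the number of threads, and resetting the iterate when that set changes.

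Some cases remain open. We have not treated the value $1$ itself, and our constants are not optimized. In particular, the largest $\kappa$ for which $\beta_0$ suffices is unknown. Assumption 1 covers the applications mentioned in [9], but is stronger than blockwise Lipschitz continuity alone. The rule in Theorem 4 is designed to cause divergence, and we do not know whether the particular identification rule tested in [9] needs the reset. Our results concern the synchronous method and do not address the asynchronous implementation used in those tests.
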